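\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}

\begin{document}
\title{Progressive Recovery and Erasure Robust Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang proved that a Gaussian frame of bounded redundancy in $\R^n$ is stable under all erasures that leave $(1+\delta)n$ vectors. We ask how far this extends when more data are erased. We construct frames of $N$ vectors such that, for every $n$, any $n+\delta N-1$ coefficients determine the first $n$ coordinates of the signal, up to $\ep$ times the norm of the other coordinates. Their noise amplification $\kappa$ does not depend on the dimension. We also prove a lower bound for all frames with this property. The best $\kappa$ satisfies $\ln\kappa\asymp\delta^{-1}\ln(1/\ep)$ for $\ep\le\delta\le1/5$. For fixed $\ep\le1$ and $\delta\to0$, our bounds on $\ln\kappa$ differ by a factor $O(\ln(1/\delta))$. Independent centered real Gaussian vectors with any common covariance do much worse: they need $\ln\kappa\ge c\delta^{-2}$ with probability $1-O(\delta)$. Finally we construct explicit bases of $\C^N$ for which any $n$ coefficients suffice for $n$ coordinates, with $\kappa^{1/N}$ optimal up to an absolute factor.
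\end{abstract}
\maketitle

\section{Introduction}

A {\em frame} in $\R^n$ or $\C^n$ is a spanning family of vectors $f_1,\dots,f_N$, which we regard as the columns of a matrix $F$. A signal $v$ is transmitted through its coefficients $F^*v$. After erasures the receiver holds a noisy copy of $F_S^*v$, where $F_S$ consists of the columns indexed by a set $S\subseteq[N]=\{1,\dots,N\}$. This model goes back to \cite{GKK}. Following Fickus and Mixon \cite{FM}, $F$ is a {\em $(K,\alpha,\beta)$-NERF} (numerically erasure robust frame) if all $n$ singular values of $F_S$ lie in $[\alpha,\beta]$ whenever $|S|=K$.

Fickus and Mixon asked whether such frames can withstand the loss of more than half of the data. Wang \cite{Wang} showed that Gaussian frames allow $K=(1+\delta)n$ for any $\delta>0$ and any fixed ratio $N/n>1+\delta$. His estimates give $\beta/\alpha\le e^{O(1/\delta)}$ as $\delta\to0$, whatever the dimension. At $K=n$ the worst condition number of a Gaussian frame is exponential in $n$. The exact rate was found by Shmalo \cite{Shm}; see \cite{YWS} for other distributions.

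These results require the dimension of the signal to be matched in advance to the number of surviving coefficients. They say nothing if fewer coefficients arrive. The best one could then hope for is to lose only one coordinate for each erasure, starting from the least important. In this paper we show that Wang's theorem has such an extension, and we estimate its cost from both sides.

Let the signal have dimension $M\ge1$ and let there be $N=M+d$ frame vectors, $d\ge0$. From now on
$$
 \delta=\frac{d+1}{N}.
$$
Let $P_n$ be the projection onto the first $n$ coordinates and $Q_n=I-P_n$. We work with $T=F^*$ and write $T_S$ for its rows indexed by $S$. A matrix $T$ with $N$ rows and at least $N-d$ columns is called {\em $(d,\ep,\kappa)$-progressive} if $\|T\|\le1$ and
\begin{equation}\label{def}
 \|P_nv\|\le\ep\|Q_nv\|+\kappa\|T_Sv\|
\end{equation}
for all $v$, all $1\le n\le N-d$ and all $S\subseteq[N]$ with $|S|\ge n+d$. A frame $F$ is progressive if $F^*$ is.

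Condition (\ref{def}) characterizes recovery up to a factor $\sqrt2$. Suppose that some map $\Delta$, linear or not, satisfies
\begin{equation}\label{dec}
 \|\Delta(T_Sv+e)-P_nv\|\le\ep\|Q_nv\|+\kappa\|e\|\quad\mbox{for all }v,e.
\end{equation}
Then $\Delta(0)=0$, and $e=-T_Sv$ gives (\ref{def}). Conversely, (\ref{def}) shows that $P_nv=J(\ep Q_nv,\kappa T_Sv)$ for a linear map $J$ of norm at most $\sqrt2$. Then $\Delta(y)=J(0,\kappa y)$ satisfies (\ref{dec}) with the right side multiplied by $\sqrt2$. So $\ep$ measures the interference from the lost coordinates, and $\kappa$ is the noise amplification. Taking $Q_nv=0$, we also see that the first $n$ rows of $F$ form an $(n+d,1/\kappa,1)$-NERF for every $n$.

Let $\kappa_*(N,d,\ep)$ be the infimum of $\kappa$ over all $(d,\ep,\kappa)$-progressive $M\times N$ frames. Throughout, $c$ and $C$ are positive absolute constants. Our main result is the following.

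\begin{theo}\label{main}
Let $0<\ep\le1$. Over either $\R$ or $\C$,
\begin{equation}\label{two}
 \sqrt\delta\,\bigl(1+\ep^{-2}\bigr)^{(1/\delta-3)/2}
 \le\kappa_*(N,d,\ep)\le\Bigl(\frac2{\ep\delta}\Bigr)^{C/\delta}.
\end{equation}
If $1/\delta$ is not an integer, there are $c_\delta,C_\delta>0$ depending only on $\delta$ such that
\begin{equation}\label{exact}
 c_\delta\,\ep^{1-\lfloor1/\delta\rfloor}\le\kappa_*(N,d,\ep)\le C_\delta\,\ep^{1-\lfloor1/\delta\rfloor}.
\end{equation}
\end{theo}

In particular $\ln\kappa_*\asymp\delta^{-1}\ln(1/\ep)$ for $\ep\le\delta\le1/5$, with absolute constants. For fixed $\ep$ and $\delta\to0$, the order of $\ln\kappa_*$ lies between $\delta^{-1}$ and $\delta^{-1}\ln(1/\delta)$. Thus progressive recovery is available at almost the cost in Wang's theorem, and a cost $e^{c/\delta}$ is unavoidable. The lower bound uses (\ref{def}) for many values of $n$, and it is not a lower bound for ordinary NERFs.

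A natural candidate for a progressive frame is a Gaussian frame whose important coordinates receive larger weights. This works, but no choice of weights, or even of covariance, comes close to Theorem \ref{main}.

\begin{theo}\label{gauss}
Let $f_1,\dots,f_N$ be independent centered Gaussian vectors in $\R^M$ with a common covariance $\Sigma\ne0$. With probability at least $1-C\delta$, the frame $F/\|F\|$ is not $(d,1,e^{c/\delta^2})$-progressive. On the other hand, for each $0<\ep\le1$ there is a diagonal $\Sigma$ for which it is $(d,\ep,e^{C/\delta^2}\ep^{-2/\delta})$-progressive with probability at least $1-2e^{-N}$.
\end{theo}

When $d=0$ there is no redundancy and $\delta=1/N$. Over $\C$ we can then remove the logarithmic gap in Theorem \ref{main}.

\begin{theo}\label{end}
Over $\C$, for all $N\ge1$ and $0<\ep\le1$,
$$
 N^{-1/2}\bigl(1+\ep^{-2}\bigr)^{(N-1)/2}\le\kappa_*(N,0,\ep)\le C^N\ep^{-(N-1)}.
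$$
The upper bound is given by an explicit basis.
\end{theo}

The analogous problem over a finite alphabet is the priority encoding of Albanese et al.\ \cite{PET}. There exact recovery requires $\sum_{n\le M}(n+d)^{-1}\le1$, which forces $\delta>1/e$. Over $\R$ the closest work we know is by Jeong et al.\ \cite{JDCC}. They approximate low order coefficients of a polynomial from its values at a few points near the origin; see also \cite{KD} for successive approximation in coded computing. Lemma \ref{inner} below is a quantitative form of their argument. Used alone it gives $\kappa\le(4N^2/\ep)^N$. We apply it on groups of bounded size, where it reduces arbitrary erasures to erasures of final segments. The latter are the erasures studied for universally decodable matrices \cite{GV}, and there are few enough of them for a union bound to be cheap.

\section{Noise Amplification of a Progressive Frame: Lower Bound}

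Let $T$ be a real or complex $N\times M$ matrix that is $(d,\ep,\kappa)$-progressive, with $\ep>0$. Let $\Gamma_n$ be the Gram matrix of its first $n$ columns and $\tau_n=\tr\Gamma_n^{-1}$. Since $\kappa^{-2}I\le\Gamma_n\le I$, we have
\begin{equation}\label{tau}
 n\le\tau_n\le\kappa^2n.
\end{equation}
We show that $\tau_n$ grows geometrically. The proof averages over erasure patterns by the Cauchy--Binet formula, a device familiar from least squares and volume sampling \cite{BT,DW}.

\begin{lem}\label{step}
If $n\ge1$ and $n+d+1\le M$, then $\tau_{n+d+1}\ge(1+\ep^{-2})\tau_n$.
\end{lem}

\begin{proof}
Put $K=n+d$ and $\Gamma=\Gamma_{K+1}$. Let $X$ consist of the first $K+1$ columns of $T$, and let $X^{(i)}$ be $X$ without column $i$. For $|S|=K$ define a vector $w_S$ by
$$
 w_S(i)=(-1)^i\det X^{(i)}_S\quad(i\le K+1),\qquad w_S(i)=0\quad(i>K+1).
$$
Expanding a determinant with a repeated row shows that $T_Sw_S=0$. Hence $\|P_nw_S\|^2\le\ep^2\|Q_nw_S\|^2$. By the Cauchy--Binet formula and Cramer's rule,
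$$
 \sum_{|S|=K}|w_S(i)|^2=\det\bigl(X^{(i)*}X^{(i)}\bigr)=(\Gamma^{-1})_{ii}\det\Gamma\qquad(i\le K+1).
$$
Summing over $S$ therefore gives $\sum_{i\le n}(\Gamma^{-1})_{ii}\le\ep^2\sum_{i>n}(\Gamma^{-1})_{ii}$, that is,
$$
 \tau_{K+1}\ge(1+\ep^{-2})\sum_{i\le n}(\Gamma^{-1})_{ii}.
$$
The leading $n\times n$ block of $\Gamma^{-1}$ is the inverse of a Schur complement that is at most $\Gamma_n$. So the last sum is at least $\tau_n$.
\end{proof}

\begin{theo}\label{lower}
For every $\ep>0$ and every integer $L$ with $1\le L\le1/\delta$,
$$
 \kappa_*(N,d,\ep)^2\ge\Bigl(1-L\delta+\frac1N\Bigr)\bigl(1+\ep^{-2}\bigr)^{L-1}.
$$
\end{theo}

\begin{proof}
Let $n=M-(L-1)(d+1)=N(1-L\delta)+1\ge1$. Applying Lemma \ref{step} $L-1$ times and using (\ref{tau}), we get $\kappa^2N\ge\tau_M\ge(1+\ep^{-2})^{L-1}n$.
\end{proof}

For $\delta\le1/2$ the choice $L=\lfloor1/\delta\rfloor-1$ gives the lower bound in (\ref{two}). For $\delta>1/2$ that bound follows from $\kappa_*\ge1$. The choice $L=\lfloor1/\delta\rfloor$ gives the lower bounds in (\ref{exact}) and in Theorem \ref{end}.

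\medskip\noindent
{\bf Example.} Take $\ep=0.1$. Theorem \ref{lower} shows that every progressive frame has $\kappa>31$ if $\delta=0.3$, $\kappa>10^7$ if $\delta=0.11$, and $\kappa>10^{16}$ if $\delta=0.055$.

\section{Progressive Frames with Dimension Free Bounds}

All matrices in this section are real. By Minkowski's inequality, (\ref{def}) for real $v$ implies (\ref{def}) for complex $v$, so the results cover both fields. We identify a polynomial with its vector of coefficients, in order of increasing degree.

\begin{lem}\label{inner}
For $m\ge1$ and $0<\eta\le1$ there is an $m\times m$ matrix that is $(0,\eta,(4m^2/\eta)^m)$-progressive.
\end{lem}

\begin{proof}
Let $x_i=i\eta/(4m^2)$ for $i\in[m]$. For a polynomial $p$ of degree less than $m$ set $Up=m^{-1}(p(x_i))_{i\in[m]}$. The entries of $U$ are at most $1/m$, so $\|U\|\le1$. Let $|S|=q\ge1$ and write $\prod_{i\in S}(x-x_i)=x^q-\psi(x)$. Then $\|\psi\|_1\le e^{\eta/4}-1\le\eta/3$. Division with remainder gives
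$$
 p=x^qg-\psi g+r,\qquad\deg r<q.
$$
By Young's inequality $\|\psi g\|\le\frac\eta3\|g\|$. Thus $\|Q_qp\|\ge\frac23\|g\|$ and
$$
 \|P_qp\|\le\tfrac\eta3\|g\|+\|r\|\le\eta\|Q_qp\|+\|r\|.
$$
The polynomial $r$ interpolates $p$ at the nodes $x_i$, $i\in S$. Each Lagrange basis polynomial has $\ell_1$ norm at most $\frac43(4m^2/\eta)^{m-1}$. Hence
$$
 \|r\|\le\tfrac43m^{3/2}(4m^2/\eta)^{m-1}\|U_Sp\|\le(4m^2/\eta)^m\|U_Sp\|.\qedhere
$$
\end{proof}

We need two Gaussian estimates. Let $G$ be a $K\times n$ matrix of independent standard normal variables, with $K\ge n$, and put $h=K-n+1$. For $t>0$, each of the events
\begin{equation}\label{DS}
 \sigma_1(G)>\sqrt K+\sqrt n+t,\qquad\sigma_n(G)<\sqrt K-\sqrt n-t
\end{equation}
has probability at most $e^{-t^2/2}$; see \cite{Ver}. Moreover
\begin{equation}\label{CD}
 \Prob\bigl(\sigma_n(G)\le t\bigr)\le\bigl(et\sqrt K/h\bigr)^h.
\end{equation}
For $n\ge2$ this is due to Chen and Dongarra \cite{CD}; see \cite[Proposition A.3]{HMT}. For $n=1$ it follows by bounding the Gaussian density by its maximum.

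The next proposition is the main step. A Gaussian matrix alone, with a union bound over all subsets, would give $e^{C/\gamma}$ in place of $528\gamma^{-2}$.

\begin{prop}\label{outer}
Let $0\le d'<N$ and $\gamma=(d'+1)/N$. There is an $N\times N$ matrix that is $(d',528\gamma^{-2},(2/\gamma)^{C/\gamma})$-progressive.
\end{prop}

\begin{proof}
Split $[N]$ into $h=d'+1$ intervals of length at most $m=\lceil1/\gamma\rceil$. Call $I\subseteq[N]$ {\em initial} if it meets each interval in an initial segment, possibly empty. There are at most $(m+1)^h\le(3/\gamma)^h$ initial sets.

Let $G$ be an $N\times N$ standard Gaussian matrix. For an initial set $I$ with $|I|=n+d'$ and $n\ge1$, consider the submatrix with rows $I$ and columns $[n]$. By (\ref{CD}), its smallest singular value is at most $\gamma^2\sqrt N/33$ with probability at most $(e\gamma/33)^h$. These probabilities sum to at most $(3e/33)^h<1/4$. By (\ref{DS}), $\|G\|>4\sqrt N$ has probability at most $e^{-2N}<1/4$. So some realization of $B=G/(4\sqrt N)$ has $\|B\|\le1$ and
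\begin{equation}\label{mu}
 \|B_IP_nv\|\ge\mu\|P_nv\|,\qquad\mu=\gamma^2/132,
\end{equation}
for all $v$ and all initial $I$ with $|I|=n+d'$.

Let $U$ be block diagonal, with the matrix of Lemma \ref{inner} for $\eta=\mu/2$ on each interval. Put $A=UB$ and $\kappa_0=(8m^2/\mu)^m$. Given $S$ with $|S|=n+d'$, let $I$ be the initial set that has as many elements as $S$ in each interval. Apply Lemma \ref{inner} to the blocks of $Bv$ and combine the results by Minkowski's inequality. Together with (\ref{mu}) this gives
$$
 \mu\|P_nv\|-\|Q_nv\|\le\|B_Iv\|\le\tfrac\mu2\|v\|+\kappa_0\|A_Sv\|.
$$
Since $\|v\|\le\|P_nv\|+\|Q_nv\|$, it follows that
$$
 \|P_nv\|\le\frac4\mu\|Q_nv\|+\frac{2\kappa_0}\mu\|A_Sv\|.\qedhere
$$
\end{proof}

It remains to reduce the interference to $\ep$, which we do by weighting blocks of coordinates.

\begin{lem}\label{scale}
Let $L\ge1$ be an integer and suppose that $d'=d+1-\lceil M/L\rceil\ge0$. Let $A$ be an $N\times N$ matrix that is $(d',E,\Lambda)$-progressive, and let $0<\ep\le E$. There is an $N\times M$ diagonal matrix $D$, depending only on $N,M,L$ and $\ep/E$, such that $AD$ is $(d,\ep,\Lambda(E/\ep)^{L-1})$-progressive.
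\end{lem}

\begin{proof}
Let $t=\ep/E$ and $b_j=\lceil jM/L\rceil$. Set $D_{ii}=t^{j-1}$ for $b_{j-1}<i\le b_j$. Suppose that $b_{j-1}<n\le b_j$ and $|S|\ge n+d$. Since $b_j-b_{j-1}\le\lceil M/L\rceil$, we have $|S|\ge b_j+d'$. Hence
$$
 t^{j-1}\|P_nv\|\le\|P_{b_j}Dv\|\le E\,t^j\|Q_nv\|+\Lambda\|A_SDv\|.
$$
Now divide by $t^{j-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Only the upper bounds remain. Let $L\ge1$ be an integer with $(L+1)\delta>1$, so that $\gamma_0=\delta-(1-\delta)/L>0$. The integer $d'$ of Lemma \ref{scale} satisfies
$$
 d'+1\ge d+1-\frac{M-1}L=\gamma_0N>0.
$$
Thus $0\le d'\le d$, and Proposition \ref{outer} applies with $\gamma\ge\gamma_0$. Lemma \ref{scale} then gives
$$
 \kappa_*(N,d,\ep)\le(2/\gamma_0)^{C(L+1/\gamma_0)}\,\ep^{1-L}.
$$
The choice $L=\lfloor1/\delta\rfloor$ proves (\ref{exact}). The choice $L=\lceil2/\delta\rceil$, for which $\gamma_0\ge\delta/2$, proves (\ref{two}).
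\end{proof}

\section{Gaussian Frames as Progressive Frames}

Lemma \ref{step} uses an average erasure pattern. For a Gaussian frame the worst pattern gains a further factor $e^{c/\delta}$ at each step. We find it by a second moment argument on the normals of hyperplanes spanned by rows. This adapts Shmalo's argument \cite[Section 4]{Shm} from one test direction to $k=d+1=\delta N$ directions. Note that $N\ge1/\delta$, so errors of size $e^{-cN}$ or $1/N$ are $O(\delta)$.

\begin{lem}\label{normal}
Let $\delta\le1/64$, $n\ge N/4$ and $n+k\le N/2$. Let $G$ be an $N\times(n+k)$ standard Gaussian matrix. For $|S|=n+d$ let $u_S$ be a unit vector in the kernel of $G_S$. With probability at least $1-C\delta$,
$$
 \min_S\|Q_nu_S\|^2\le32e^{-1/(16\delta)}.
$$
\end{lem}

\begin{proof}
Almost surely each $u_S$ is unique up to sign. Let $H$ be an independent $k\times(n+k)$ standard Gaussian matrix. By the rotation invariance of $G$, we may replace $Q_n$ by the projection $Q$ onto the row space of $H$. Define $t>0$ by $1+t^{-2}=e^{1/(16\delta)}$. Put
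$$
 X_S=\exp\bigl(-\|Hu_S\|^2/(2t^2)\bigr),
$$
and let $Z$ be the average of the $X_S$. With $\rho=\langle u_S,u_{S'}\rangle$, integration over $H$ gives
\begin{align*}
 \E_HX_S&=(1+t^{-2})^{-k/2}=e^{-N/32}=:p,\\
 \E_HX_SX_{S'}&=\bigl((1+t^{-2})^2-\rho^2t^{-4}\bigr)^{-k/2}\le p^2(1-\rho^2)^{-k}.
\end{align*}
Let $r=|S\setminus S'|$. Given the rows in $S\cap S'$, the lines through $u_S$ and $u_{S'}$ are independent and uniform in a space of dimension $r+1$. So for $r\ge1$, $\rho^2$ has the beta distribution with parameters $1/2$ and $r/2$. If $r>N/16$, then
$$
 \E(1-\rho^2)^{-k}=\prod_{j=1}^k\frac{r+1-2j}{r-2j}\le e^{k/(r-2k)}\le e^{32\delta}.
$$
For a uniformly random pair $S,S'$, the variable $r$ is hypergeometric, with at most $N/2$ draws and mean at least $3N/16$. By Hoeffding's inequality \cite{Hoe}, at most a fraction $e^{-N/16}$ of the pairs have $r\le N/16$. For these pairs we use $\E X_SX_{S'}\le p$. Therefore
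$$
 \E Z^2\le p^2\bigl(e^{32\delta}+e^{-N/32}\bigr).
$$
By Chebyshev's inequality, $Z\ge p/2$ with probability at least $1-C\delta$. In that case some $S$ has $\|Hu_S\|^2\le2t^2\ln(2/p)\le t^2N$. By (\ref{DS}), the smallest singular value of $H$ is at least $\sqrt N/4$ with probability at least $1-e^{-N/128}$. On both events, $\|Qu_S\|^2\le16t^2\le32e^{-1/(16\delta)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
For the first assertion we may assume, by enlarging $C$, that $\delta$ is below a small absolute constant. We may also assume that $\Sigma$ is invertible, since otherwise $T=F^*$ is not injective. Write $T=GR$, where $G$ is standard Gaussian and $R$ is upper triangular with $R^*R=\Sigma$. Let $R_n$ and $\Sigma_n$ be the leading $n\times n$ blocks, and put
$$
 \theta_n=\tr\Sigma_n^{-1}=\|R_n^{-1}\|_{\rm HS}^2.
$$
These numbers are deterministic. Let $J=\lceil1/(5\delta)\rceil$ and $n_j=\lceil N/4\rceil+jk$, so that $n_J\le N/2$. There are two cases.

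Suppose first that $\theta_{n+k}\le e^{1/(20\delta)}\theta_n$ for some $n=n_j$ with $0\le j<J$. Apply Lemma \ref{normal} to the first $n+k$ columns of $G$. Let $S$ be the first minimizer in a fixed ordering, and let $(u_1,u_2)\in\R^n\times\R^k$ be $u_S$ with a random sign. Its law is invariant under $O(n)\times O(k)$, so $u_1$ and $u_2$ have uniformly distributed directions.

Let $x$ be uniform on the unit sphere of $\R^n$, and let $\lambda_i\ge0$ have sum $1$. If $\sum\lambda_ix_i^2\le\delta^2/n$, then the indices with $x_i^2\le2\delta^2/n$ carry at least half of the weight. By Markov's inequality this has probability at most $2\Prob(x_1^2\le2\delta^2/n)\le C\delta$. We apply this to the direction of $u_1$, in a singular basis of $R_n^{-1}$, and apply Markov's inequality to the direction of $u_2$. With probability at least $1-C\delta$, the vectors $a=(R_n^{-1}u_1,0)$ and $b=R_{n+k}^{-1}(0,u_2)$ satisfy
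$$
 \|a\|^2\ge\frac{\delta^2\theta_n}{2N},\qquad
 \|b\|^2\le32e^{-1/(16\delta)}\,\frac{\theta_{n+k}}{\delta k}.
$$
Then $\|b\|^2/\|a\|^2\le64\delta^{-4}e^{-1/(80\delta)}<1/4$. The vector $v=a+b=R_{n+k}^{-1}(u_1,u_2)$, extended by zeros, has $T_Sv=0$ and $\|P_nv\|>\|b\|\ge\|Q_nv\|$. So (\ref{def}) fails with $\ep=1$ for every $\kappa$.

In the remaining case $\theta_{n_J}\ge e^{1/(100\delta^2)}\theta_{n_0}$. Let $\lambda_+$ and $\lambda_-$ be the largest and smallest eigenvalues of $\Sigma$, with unit eigenvectors $v_\pm$. Since $\theta_{n_0}\ge N/(4\lambda_+)$ and $\theta_{n_J}\le N/\lambda_-$, we have $\lambda_+/\lambda_-\ge\frac14e^{1/(100\delta^2)}$. The variables $\|Tv_\pm\|^2/\lambda_\pm$ are $\chi^2_N$, so both lie in $[N/2,2N]$ with probability at least $1-C/N$. On this event, (\ref{def}) for $T/\|T\|$ with $n=M$ forces
$$
 \kappa\ge\frac{\|Tv_+\|}{\|Tv_-\|}\ge\frac14e^{1/(200\delta^2)}.
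$$
This proves the first assertion.

For the second, take $L=\lceil2/\delta\rceil$ and $d'$ as in Lemma \ref{scale}, so that $\gamma=(d'+1)/N\ge\delta/2$. Let $A=G/(4\sqrt N)$, where $G$ is now an $N\times N$ standard Gaussian matrix, and let $\mu=\frac14\gamma e^{-1-2/\gamma}$. Use (\ref{DS}), and use (\ref{CD}) for each of the at most $2^N$ sets of rows. With probability at least $1-2e^{-N}$, we have $\|A\|\le1$ and $\|A_SP_nv\|\ge\mu\|P_nv\|$ whenever $|S|=n+d'$. Then $A$ is $(d',1/\mu,1/\mu)$-progressive. Lemma \ref{scale} gives a deterministic diagonal $D$ for which $AD$ is progressive with
$$
 \kappa=\mu^{-L}\ep^{1-L}\le e^{C/\delta^2}\ep^{-2/\delta}.
$$
The rows of $AD$ are independent Gaussian vectors with a common diagonal covariance, and dividing by $\|AD\|\le1$ preserves (\ref{def}).
\end{proof}

\section{Progressive Bases: An Explicit Construction}

It remains to prove the upper bound in Theorem \ref{end}. In Lemma \ref{inner} the nodes are taken very small so that all their subset sums are small, and this costs a factor $m^{O(m)}$. We avoid that cost by merging two bases of half the size. Only runs of consecutive nodes then occur, and we choose nodes whose runs have bounded sums.

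In this section indices start at $0$. Call an $m\times m$ complex matrix $U$ {\em $(\rho,\kappa)$-graded} if $\|U\|\le1$ and
\begin{equation}\label{graded}
 |a_i|\le\sum_{j=q}^{m-1}\rho^{\,j-i}|a_j|+\kappa\|U_Sa\|
\end{equation}
for all $a\in\C^m$, all $S$, and all $i<q=|S|$. If $U$ is $(\rho,\kappa)$-graded and $0<t\le1$, then substitution shows that
\begin{equation}\label{regrade}
 U\operatorname{diag}(1,t,\dots,t^{m-1})\ \mbox{ is $(t\rho,t^{1-m}\kappa)$-graded.}
\end{equation}

Let $\phi=(\sqrt5-1)/2$, $\omega=\exp(2\pi\sqrt{-1}\,\phi)$ and $s_j=\prod_{i=1}^j|1-\omega^i|$, with $s_0=1$. The $s_j$ are Sudler products, for which sharp results are known \cite{GKN}. We need only
\begin{equation}\label{sud}
 |1-\omega^j|\ge1/j\quad(j\ge1),\qquad s_j\ge5^{-j},\qquad s_{j+l}\le2^ls_j.
\end{equation}
The first bound follows from $\operatorname{dist}(j\phi,{\mathbb Z})\ge1/(3j)$. The same inequality shows that $0,\phi,\dots,j\phi$ are $1/(3j)$-separated modulo $1$. So the $i$th smallest factor of $s_j$ is at least $2i/(3j)$, and $s_j\ge(2/(3e))^j\ge5^{-j}$. The third bound is trivial.

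Let $e_j$ and $h_j$ be the elementary and complete symmetric polynomials in $1,\omega,\dots,\omega^{q-1}$, where $q\ge1$. The Gaussian binomial formulas and (\ref{sud}) give
\begin{equation}\label{binom}
 |e_j|=\frac{s_q}{s_js_{q-j}}\le10^j\quad(j\le q),\qquad
 |h_j|=\frac{s_{q+j-1}}{s_js_{q-1}}\le10^j,
\end{equation}
and $e_j=0$ for $j>q$. These bounds do not depend on $q$.

\begin{lem}\label{merge}
Let $U'$ and $U''$ be $(1/40,\kappa)$-graded, of sizes $m'$ and $m''$, and let $m=m'+m''$. For $a\in\C^m$ put $p(z)=\sum a_jz^j$ and
$$
 Ua=\frac1m\Bigl(U'\bigl(p(\omega^i)\bigr)_{0\le i<m'},\ U''\bigl(p(\omega^{-1-i})\bigr)_{0\le i<m''}\Bigr).
$$
Then $U$ is $(20,\,5m\,2000^m\kappa)$-graded.
\end{lem}

\begin{proof}
The evaluation matrix has entries of modulus $1$, so $\|U\|\le1$. Let $S$ contain $q'$ rows of the first part and $q''$ of the second, with $q=q'+q''\ge1$. Put $\nu=m\kappa\|U_Sa\|$. Replace $p(z)$ by $p(\omega^{-q''}z)$, which does not change the moduli of the coefficients, and write $y_i=p(\omega^i)$ for $i\in{\mathbb Z}$. The values controlled by (\ref{graded}) for $U'$ and $U''$ are now $y_0,\dots,y_{q-1}$. For $0\le i<q$ let $i^*=\min(i,q-1-i)$, and set
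$$
 Y=\sup_{l\ge0}20^{-l}\max\bigl(|y_{q+l}|,|y_{-1-l}|\bigr),\qquad W=\sum_{i=0}^{q-1}20^{i^*}|y_i|.
$$
The hypothesis gives
$$
 |y_i|\le\sum_{l\ge0}40^{-(i^*+1+l)}20^lY+\nu=2\cdot40^{-i^*-1}Y+\nu.
$$
Each value of $i^*$ occurs at most twice, so
\begin{equation}\label{W}
 W\le Y/5+40^q\nu.
\end{equation}

Next we bound $Y$ in terms of $W$. Let $\Pi(z)=\prod_{i<q}(z-\omega^i)$ and write
$$
 p=\Pi g+r,\qquad r=\sum_{i=0}^{q-1}y_i\ell_i,\qquad\ell_i(z)=\frac{\Pi(z)}{(z-\omega^i)\Pi'(\omega^i)}.
$$
We have $|\Pi'(\omega^i)|=s_is_{q-1-i}$ and $|\Pi(\omega^{q+l})|=s_{q+l}/s_l\le10^ls_q$. We claim that
\begin{equation}\label{lag}
 |\ell_i(\omega^{q+l})|=\frac{s_{q+l}}{s_l\,s_i\,s_{q-1-i}\,|1-\omega^{q+l-i}|}\le2\cdot20^{i^*+l}.
\end{equation}
If $i^*=i$, then $s_{q+l}/s_{q-1-i}$ is a product of $i+l+1$ factors, one of which is $|1-\omega^{q+l-i}|$. Cancelling it gives the bound $10^{i+l}$. If $i^*=q-1-i$, then $q+l-i=i^*+l+1$. In this case use $s_{q+l}/s_i\le2^{i^*+l+1}$, $s_ls_{i^*}\ge5^{-i^*-l}$ and $|1-\omega^{i^*+l+1}|\ge2^{-i^*-l}$. This proves (\ref{lag}).

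By the symmetry $i\mapsto q-1-i$, the same bounds hold at $\omega^{-1-l}$. Hence $Y\le s_q\|g\|_1+2W$, and (\ref{W}) yields
\begin{equation}\label{W2}
 3W\le s_q\|g\|_1+5\cdot40^q\nu.
\end{equation}

We can now estimate the coefficient of $z^{q-1-j}$ in $p$, for $0\le j<q$. In $\Pi(z)/(z-\omega^i)$ this coefficient has modulus at most $|e_0|+\dots+|e_j|\le\frac{10}9\,10^j$. Also $1/|\Pi'(\omega^i)|\le2\cdot10^{i^*}/s_q$ by (\ref{sud}). So, by (\ref{W2}), the coefficient in $r$ has modulus at most
$$
 3\cdot10^jW/s_q\le10^j\bigl(\|g\|_1+5\cdot200^q\nu\bigr).
$$
The coefficients of the quotient are $g_i=\sum_{l\ge i}h_{l-i}a_{q+l}$. By (\ref{binom}),
$$
 \|g\|_1\le\sum_i10^i|g_i|\le\sum_l(l+1)10^l|a_{q+l}|\le\sum_l20^l|a_{q+l}|=:V.
$$
The coefficient of $z^{q-1-j}$ in $\Pi g$ has modulus at most $\sum_i|e_{j+1+i}||g_i|\le10^{j+1}V$. Adding the two contributions, we obtain
$$
 |a_{q-1-j}|\le11\cdot10^jV+5\cdot2000^m\nu\le\sum_l20^{j+1+l}|a_{q+l}|+5\cdot2000^m\nu.\qedhere
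$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{end}]
We construct a $(1/40,10^{21m})$-graded matrix of each size $m$ by induction. For $m=1$ take $U=(1)$. For $m\ge2$ apply Lemma \ref{merge} with sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$, both at most $2m/3$. Then apply (\ref{regrade}) with $t=1/800$. The result is graded with $\rho=1/40$ and constant at most
$$
 800^m\cdot5m\,2000^m\cdot10^{14m}\le10^{21m}.
$$

Finally take $m=N$ and apply (\ref{regrade}) with $t=\ep$, so that $\rho=\ep/40$. The rank one matrix $(\rho^{\,j-i})_{i<q\le j}$ has norm at most $\rho/(1-\rho^2)\le\ep$. Taking $\ell_2$ norms over $i<q$ in (\ref{graded}) gives (\ref{def}) with $d=0$ and $\kappa=\sqrt N\,10^{21N}\ep^{1-N}$. The lower bound was proved in Section 2.
\end{proof}

\noindent
{\bf Remark.} We do not know whether the upper bound in (\ref{two}) can be replaced by $(2/\ep)^{C/\delta}$ for all $d$, or whether the upper bound in Theorem \ref{end} holds over $\R$.

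\end{document}
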